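\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}
\newtheorem{cnd}{\textbf{Condition}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf An Elementary Stability Proof for Hybrid Distributed
Attitude Estimation on $SO(3)$ over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hybrid distributed attitude observer of Boughellaba and
Tayebi, for agents on $SO(3)$ that interact over an undirected tree, and
give a short proof of its global stability theorem. The proof rests on one
energy inequality and uses no theorem from hybrid systems theory. If every
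undesired critical point of the edge potential satisfies the synergy gap
condition, the inequality yields finitely many jumps, completeness,
stability, and the convergence of all bounded solutions. Global asymptotic
stability follows whenever solutions are bounded, in particular for
potentials with compact sublevel sets. The original statement does not
assume boundedness, and we show by example that it cannot be dropped. For
the explicit observer, with its published parameters, we verify all the
hypotheses and prove exponential convergence of the attitude errors to a
common constant rotation.
\end{abstract}

\section{Introduction}
In distributed attitude estimation, each member of a group of rigid bodies
reconstructs its orientation from its own angular velocity and from its
orientation relative to its neighbors. The topology of $SO(3)$ prevents
smooth time-invariant error dynamics from having a globally asymptotically
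stable equilibrium \cite{Bhat}. Hybrid designs avoid this obstruction,
either by switching among synergistic potentials \cite{Mayhew,Berkane} or,
as proposed by Wang and Tayebi \cite{Wang}, by resetting a scalar argument
of a single potential. Boughellaba and Tayebi \cite{BT,BTacc} placed one
such scalar on each edge of a tree. Their main theorem
\cite[Theorem~2]{BT} asserts that the resulting observer is globally
asymptotically stable and jumps finitely often.

The proof in \cite{BT} imports a rank lemma from \cite{BTacc} and verifies
the hybrid basic conditions, including outer semicontinuity of the jump
map. It then applies three general results: a hybrid Lyapunov theorem
\cite[Theorem~23]{GSTmag}, a hybrid invariance principle
\cite[Corollary~8.4]{GST}, and an existence theorem with a tangent cone
hypothesis \cite[Proposition~6.10]{GST}. Related reset mechanisms have
since been developed for attitude synchronization \cite{BBT}, pose
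synchronization \cite{Lin} and attitude games \cite{Nash}. The recent
analyses in \cite{Lin,Nash} also pass through the hybrid basic conditions.

In this paper we show that the observer needs none of this theory. The
contributions are the following:
\begin{enumerate}
\item We prove the main theorem (Theorem~\ref{thm:main} below) from a
change of frame (Lemma~\ref{lem:H}) and the energy inequality
\eqref{energy}. Beyond calculus and linear algebra, the proof uses only
compactness and Peano's existence theorem. It covers all trees, all positive
gains and generic $C^1$ potentials.
\item We make explicit two facts that the proof in \cite{BT} uses but its
hypotheses do not supply: the gap holds at \emph{all} undesired critical
points, and solutions are bounded. Both are necessary for the conclusion,
so no valid case of the theorem is lost (Remark~\ref{rmk:full}).
\item For the explicit potential and parameters of \cite{BT}, we check both
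facts directly. The same inequality then gives an exponential rate and a
common constant limit for the absolute errors (Corollary~\ref{cor:exp}).
\end{enumerate}

The observer, the Lyapunov function, its decrease and the jump count are
due to \cite{BT}. The rotation-weighted incidence matrix comes from
\cite{Bai}, and removing its weights by a change of frame is a standard
device for consistent connection graphs \cite{Chung}. Extracting a critical
point from an integrable dissipation is classical for gradient flows. Our
point is that these elementary tools suffice. For completeness we also give
a brief proof of the almost global result \cite[Theorem~1]{BT}, with a
Jacobian argument found in \cite{BBTvec}. The main proof does not use it.
The application to pose estimation in \cite{BT} is not revisited.

Sections~\ref{s2} and~\ref{s3} fix the notation and the problem.
Section~\ref{s4} contains the observers and all the proofs, and
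Section~\ref{s5} concludes.

\section{Preliminaries}\label{s2}
\subsection{Notations}
Norms are Euclidean (Frobenius for matrices). For $y\in\mathbb{R}^3$, the
matrix $[y]^\times$ is given by $[y]^\times z=y\times z$. For
$B\in\mathbb{R}^{3\times3}$, the vector $\psi(B)$ is given by
$[\psi(B)]^\times=(B-B^T)/2$. For $R\in SO(3)$ one has
\begin{equation}\label{ids}
[Ry]^\times=R[y]^\times R^T,\qquad \tr(B[y]^\times)=-2y^T\psi(B).
\end{equation}
The rotation by $\theta$ about a unit vector $u$ is
\[
\mathcal{R}(\theta,u)=I_3+\sin\theta\,[u]^\times+(1-\cos\theta)(uu^T-I_3).
\]
For a $C^1$ function $f$ on $SO(3)$, the vector $g=\psi(R^T\nabla_Rf)$ is
characterized by
\begin{equation}\label{grad}
\dot f=2g^Ty\quad\text{whenever}\quad \dot R=R[y]^\times .
\end{equation}
A \emph{potential} with respect to a point is a $C^1$ function that
vanishes there and is positive elsewhere. It is \emph{proper} if its
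sublevel sets are compact.

\subsection{Graph Theory}
Let $\mathcal{G}$ be a tree with $N\ge2$ vertices and $M=N-1$ edges, and
let $\mathcal{N}_i$ be the set of neighbors of vertex $i$. Give each edge a
head and a tail, arbitrarily. Column $k$ of the incidence matrix
$H=[h_{ik}]$ has $+1$ at the head of edge $k$, $-1$ at its tail, and zeros
elsewhere. Deleting edge $k$ splits the tree in two, and the rows of $H$ on
the side of the head add up to the $k$-th coordinate vector. Hence $H$ has
rank $M$, and
\[
\nu:=\lambda_{\min}(H^TH)>0 .
\]
This number is the algebraic connectivity of $\mathcal{G}$.

\subsection{Hybrid Systems Framework}
We take only definitions from \cite{GST}. Consider a system with flow set
$\mathcal{F}$ and jump set $\mathcal{J}$. A solution is a finite or
infinite sequence of locally absolutely continuous arcs $x(\cdot,\ell)$,
$\ell=0,1,\dots$, on consecutive time intervals starting at $t=0$. An
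interval may be a single point. In the interior of its interval, each arc
lies in $\mathcal{F}$ and satisfies the flow equation almost everywhere.
Consecutive arcs are linked by a jump from a point of $\mathcal{J}$.

A solution is \emph{maximal} if it has no extension, and \emph{complete} if
$t+\ell$ is unbounded on its domain. A point is \emph{stable} if, for each
of its neighborhoods, all solutions starting close enough to the point stay
in that neighborhood. It is \emph{globally asymptotically stable} if,
moreover, every maximal solution is complete and converges to it.

\section{Problem Statement}\label{s3}
The attitude $R_i\in SO(3)$ of agent $i$ obeys
$\dot R_i=R_i[\omega_i]^\times$. The following assumptions of \cite{BT} are
in force throughout.

\begin{assumption}
The interaction graph is an undirected tree $\mathcal{G}$.
\end{assumption}

\begin{assumption}
Agent $i$ measures its bounded angular velocity $\omega_i$ and the relative
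attitudes $R_{ij}=R_i^TR_j$, $j\in\mathcal{N}_i$, and communicates with its
neighbors.
\end{assumption}

The goal is to produce estimates $\hat R_i$ whose errors
$\tilde R_i:=R_i\hat R_i^T$ agree asymptotically. For the edge $k$ with
head $i$ and tail $j$, define
\[
\bar R_k:=\tilde R_j^T\tilde R_i=\hat R_jR_{ij}^T\hat R_i^T .
\]
The errors agree exactly when $\bar R_k=I_3$ for all $k$.

\section{Distributed Attitude Estimation}\label{s4}
Both observers of \cite{BT} have the form
\begin{equation}\label{obs}
\dot{\hat R}_i=\hat R_i[\omega_i-k_R\hat R_i^T\sigma_i]^\times,
\qquad k_R>0 .
\end{equation}
By \eqref{ids}, the errors satisfy
\begin{equation}\label{err}
\dot{\tilde R}_i=k_R\tilde R_i[\sigma_i]^\times,\qquad
\dot{\bar R}_k=k_R\bar R_k[\bar\sigma_k]^\times,
\end{equation}
where $\bar\sigma_k=\sigma_i-\bar R_k^T\sigma_j$. Let $\bH$ be the
$3N\times3M$ matrix whose $k$-th block column has $I_3$ at the head of edge
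$k$, $-\bar R_k$ at its tail, and zeros elsewhere. The correcting terms are
built from edge gradients $g_k\in\mathbb{R}^3$, specified below. In stacked
form,
\begin{equation}\label{sigma}
\sigma:=-\bH g,\qquad \bar\sigma=\bH^T\sigma=-\bH^T\bH g .
\end{equation}

\begin{lem}\label{lem:H}
For all $\bar R_1,\dots,\bar R_M\in SO(3)$ and $y\in\mathbb{R}^{3M}$, one
has $\|\bH y\|^2\ge\nu\|y\|^2$.
\end{lem}
\begin{proof}
Working outward from a root of the tree, choose rotations $Q_1,\dots,Q_N$
such that $Q_i=Q_j\bar R_k$ for every edge $k$ with head $i$ and tail $j$.
Put $z_k:=Q_iy_k=Q_j\bar R_ky_k$. Then $Q_n(\bH y)_n=\sum_kh_{nk}z_k$ at
every vertex $n$. Since rotations preserve norms,
$\|\bH y\|^2=\|(H\otimes I_3)z\|^2\ge\nu\|z\|^2=\nu\|y\|^2$.
\end{proof}

A reader interested only in the main theorem can now go to
Section~\ref{s:hyb}.

\subsection{Continuous Distributed Attitude Estimation}
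Let $A=A^T>0$, $V:=\sum_k\tr(A(I_3-\bar R_k))$ and $g_k:=\psi(A\bar R_k)$.
Since $\psi(AR^T)=-R\psi(AR)$, the correcting term \eqref{sigma} is
$\sigma_i=-\sum_{j\in\mathcal{N}_i}\psi(A\hat R_jR_{ij}^T\hat R_i^T)$, as
in \cite{BT}. The zeros of $g_k$ are well known (see, e.g.,
\cite{Mayhew}).

\begin{lem}\label{lem:crit}
For $A=A^T>0$ and $R\in SO(3)$, one has $\psi(AR)=0$ if and only if $R=I_3$
or $R=2vv^T-I_3$ for a unit eigenvector $v$ of $A$.
\end{lem}
\begin{proof}
If $S=AR$ is symmetric, then $S^2=SS^T=A^2$. So $S$ commutes with $A^2$,
and with $A$, which is a polynomial in $A^2$. Thus $R=A^{-1}S$ is symmetric
and commutes with $A$. A symmetric rotation other than $I_3$ has the form
$2vv^T-I_3$, and it commutes with $A$ exactly when $v$ is an eigenvector.
The converse is immediate.
\end{proof}

\begin{thm}\label{thm:cont}
Let $A=A^T>0$ have distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$.
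Then the edge errors of the continuous observer converge to a point of the
finite set $\Upsilon:=\{g=0\}\subset SO(3)^M$. The point $(I_3,\dots,I_3)$
is asymptotically stable and attracts almost every initial condition. All
other points of $\Upsilon$ are unstable.
\end{thm}
\begin{proof}
The set $\Upsilon$ is finite by Lemma~\ref{lem:crit}, and
$\dot V=-2k_R\|\bH g\|^2\le-2k_R\nu\|g\|^2$. Convergence to a point of
$\Upsilon$ follows from LaSalle's theorem on the compact manifold
$SO(3)^M$.

At a point $(R_k^*)$ of $\Upsilon$, write $\bar R_k=R_k^*\exp[\zeta_k]^\times$
and $S_k=AR_k^*$. As $S_k$ is symmetric,
$2\psi(S_k[\zeta_k]^\times)=B_k\zeta_k$ with $B_k:=\tr(S_k)I_3-S_k$. The
linearization is therefore
\[
\dot\zeta=-\tfrac{k_R}{2}PB\zeta,\quad P:=\bH^T\bH>0,\quad
B:=\operatorname{diag}(B_k).
\]
In an eigenbasis of $A$, $R_k^*$ is diagonal with entries $s_a=\pm1$, and
$B_k$ has the nonzero eigenvalues $s_a\lambda_a+s_b\lambda_b$, $a<b$. They
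are all positive if $R_k^*=I_3$. Otherwise two signs are $-1$, so some
eigenvalue is negative. The matrix $PB$ is similar to $P^{1/2}BP^{1/2}$,
which has the same inertia as $B$. Hence $(I_3,\dots,I_3)$ is a hyperbolic
sink, and every other equilibrium is hyperbolic with a positive eigenvalue.
Such an equilibrium is unstable, and by the stable manifold theorem
\cite{Perko} the points converging to it form an immersed submanifold of
positive codimension, which has measure zero.
\end{proof}

\subsection{Hybrid Distributed Attitude Estimation}\label{s:hyb}
\subsubsection{Switching Mechanism}
Attach a scalar $\xi_k$ to each edge. The state $x=(\bar R_k,\xi_k)_{k=1}^M$
lies in $\mathcal{S}_h:=(SO(3)\times\mathbb{R})^M$, a closed submanifold of
$\mathbb{R}^{10M}$. The target $x_o$ is the state with
$(\bar R_k,\xi_k)=(I_3,0)$ for all $k$, so that $\{x_o\}$ is the set
$\mathcal{A}_h$ of \cite{BT}.

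Fix a potential $U$ on $SO(3)\times\mathbb{R}$ with respect to $(I_3,0)$, a
nonempty finite set $\Xi\subset\mathbb{R}$, and $\delta>0$. Define the total
potential and the gap by
\begin{align*}
U_R(x)&:=\textstyle\sum_kU(\bar R_k,\xi_k),\\
\mu(R,\xi)&:=U(R,\xi)-\min_{\theta\in\Xi}U(R,\theta).
\end{align*}

\begin{cnd}\label{cnd}
One has $\mu>\delta$ at every critical point of $U$ other than $(I_3,0)$.
\end{cnd}

The flow and jump sets are the closed sets
\begin{align*}
\mathcal{F}&:=\{x:\ \max_k\mu(\bar R_k,\xi_k)\le\delta\},\\
\mathcal{J}&:=\{x:\ \max_k\mu(\bar R_k,\xi_k)\ge\delta\}.
\end{align*}
A jump selects one or more edges with $\mu(\bar R_k,\xi_k)\ge\delta$ and
resets each selected $\xi_k$ to a minimizer of $U(\bar R_k,\cdot)$ on
$\Xi$. Nothing else changes. Thus a jump is possible at every point of
$\mathcal{J}$, and it lowers $U_R$ by at least $\delta$.

\subsubsection{Generic Hybrid Attitude Observer}
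Set
\[
g_k:=\psi\big(\bar R_k^T\nabla_RU(\bar R_k,\xi_k)\big),\qquad
d_k:=\partial_\xi U(\bar R_k,\xi_k).
\]
On $\mathcal{F}$ the observer follows \eqref{obs} and \eqref{sigma}, and
each $\xi_k$ descends its gradient with a gain $k_\xi>0$. The closed-loop
flow is
\begin{equation}\label{flow}
\dot{\bar R}_k=-k_R\bar R_k[(\bH^T\bH g)_k]^\times,\qquad
\dot\xi_k=-k_\xi d_k .
\end{equation}
Its right-hand side is a continuous vector field on $\mathcal{S}_h$. We can
now state and prove the main theorem.

\begin{thm}\label{thm:main}
Let $\mathcal{G}$ be a tree, let $k_R,k_\xi>0$, and let
Condition~\ref{cnd} hold. Then:
\begin{enumerate}[i)]
\item every maximal solution is complete and has at most
$U_R(x(0,0))/\delta$ jumps;
\item $x_o$ is stable;
\item every bounded maximal solution converges to $x_o$.
\end{enumerate}
Hence $x_o$ is globally asymptotically stable if all solutions are bounded,
which is the case when $U$ is proper.
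\end{thm}
\begin{proof}
Let $D:=\|g\|^2+\|d\|^2$ and $\kappa:=\min\{2k_R\nu,k_\xi\}$. By
\eqref{grad}, \eqref{flow} and Lemma~\ref{lem:H}, along flows
\begin{equation}\label{diss}
\dot U_R=-2k_R\|\bH g\|^2-k_\xi\|d\|^2\le-\kappa D .
\end{equation}
Adding the losses at the jumps gives
\begin{equation}\label{energy}
U_R(x(t,\ell))+\delta\ell+\kappa\int_0^tD\,ds\le U_R(x(0,0)).
\end{equation}
All three terms on the left are nonnegative. The first shows that solutions
are bounded if $U$ is proper, and the second bounds the number of jumps.

i) Suppose that the last interval of a maximal solution ends at $T<\infty$.
By \eqref{flow}, $\|\dot x\|\le c\sqrt D\le c(1+D)$ for a constant $c$, and
this is integrable by \eqref{energy}. So the last arc is absolutely
continuous up to $T$, with an endpoint in $\mathcal{S}_h$. If the endpoint
is in $\mathcal{J}$, the solution can jump. Otherwise it is in the open set
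$\mathcal{S}_h\setminus\mathcal{J}\subset\mathcal{F}$, and the solution can
flow further by Peano's theorem in a chart. Both cases contradict
maximality.

ii) Given $\varepsilon>0$, let $m>0$ be the minimum of $U_R$ on the compact
set $\{x\in\mathcal{S}_h:\|x-x_o\|=\varepsilon\}$. Consider a solution
starting in the neighborhood of $x_o$ where $\|x-x_o\|<\varepsilon$ and
$U_R<\min\{m,\delta\}$. By \eqref{energy} it never jumps and never meets
that compact set. It therefore stays within $\varepsilon$ of $x_o$.

iii) After its last jump the solution flows in $\mathcal{F}$ forever. Since
$D$ is integrable, $D\to0$ along some sequence of times tending to
infinity. By boundedness, along a subsequence the state tends to some
$x^*\in\mathcal{F}$ with $D(x^*)=0$. Each edge component of $x^*$ is then a
critical point of $U$ with $\mu\le\delta$, so $x^*=x_o$ by
Condition~\ref{cnd}. The solution thus comes arbitrarily close to $x_o$,
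and ii), applied to its tails, shows that it converges to $x_o$.
\end{proof}

\begin{rmk}\label{rmk:full}
Our formulation differs from the wording of \cite[Theorem~2]{BT} in three
places. Each time, we state a property that the proof in \cite{BT} uses and
without which the conclusion is false.
\begin{enumerate}[a)]
\item A jump must reset at least one edge. If a jump could leave the state
unchanged, it could be repeated forever. The proof in \cite{BT} likewise
takes every jump to lower $U_R$ by at least $\delta$.
\item Condition~1 of \cite{BT} is written for edges with
$\bar R_k\ne I_3$, but it is used to exclude all undesired critical points
from $\mathcal{F}$. That exclusion is equivalent to our
Condition~\ref{cnd}. If an undesired critical point has $\mu\le\delta$,
placing every edge at it gives a constant solution different from $x_o$.
\item In \cite{BT}, boundedness of solutions is inferred from stability.
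It does not follow for an arbitrary potential, as Remark~\ref{rmk:ex}
shows. It is necessary, because a convergent solution with finitely many
jumps is bounded.
\end{enumerate}
Consequently, $x_o$ is globally asymptotically stable \emph{if and only if}
Condition~\ref{cnd} holds and all solutions are bounded.
Theorem~\ref{thm:main} thus contains every case in which the conclusion of
\cite[Theorem~2]{BT} is true.
\end{rmk}

\subsubsection{Explicit Hybrid Attitude Observer}
The explicit design in \cite{BT} uses the proper potential of \cite{Wang},
\begin{equation}\label{Uexp}
U(R,\xi)=\tr\big(A(I_3-R\,\mathcal{R}(\xi,u))\big)+\tfrac{\gamma}{2}\xi^2 .
\end{equation}
Here $A=A^T$ has eigenvalues $0<\lambda_1\le\lambda_2<\lambda_3$ with
orthonormal eigenvectors $q_1,q_2,q_3$. The unit vector
$u=\sum_i\alpha_iq_i$ and a constant $\Delta^*>0$ are chosen as in
\cite{Berkane,Wang}. With
$\bar\lambda:=\lambda_1\lambda_3/(\lambda_3-\lambda_1)$, the choices are:
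\begin{enumerate}[(A)]
\item if $\lambda_1=\lambda_2$, then $\alpha_3^2=1-\lambda_2/\lambda_3$ and
$\Delta^*=\lambda_1\alpha_3^2$;
\item if $\lambda_2\ge\bar\lambda$, then
$\alpha_i^2=\lambda_i/(\lambda_2+\lambda_3)$ for $i=2,3$, and
$\Delta^*=\lambda_1$;
\item if $\lambda_1<\lambda_2<\bar\lambda$, then
$\Delta^*=2/\sum_i\lambda_i^{-1}$ and $\alpha_i^2=1-\Delta^*/\lambda_i$ for
all $i$.
\end{enumerate}
Finally, $\Xi\subset[-\pi,\pi]\setminus\{0\}$ and, for an element $\theta$
of $\Xi$ of largest modulus,
\begin{equation}\label{par}
\gamma>0,\qquad
0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta^2}{2}.
\end{equation}
The next result is \cite[Proposition~2]{Wang}. We prove it so that the
stability of the explicit observer rests on no outside computation.

\begin{pro}\label{pro:gap}
With these parameters, \eqref{Uexp} satisfies Condition~\ref{cnd}.
\end{pro}
\begin{proof}
The diffeomorphism $(R,\xi)\mapsto(Z,\xi)$, $Z:=R\,\mathcal{R}(\xi,u)$,
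turns $U$ into $\tr(A(I_3-Z))+\gamma\xi^2/2$. By Lemma~\ref{lem:crit}, an
undesired critical point therefore has $\xi=0$ and $R=2vv^T-I_3$, where
$\|v\|=1$ and $Av=\lambda v$. Since $S:=AR=2\lambda vv^T-A$ is symmetric,
\[
U(R,0)-U(R,\theta)=(1-\cos\theta)\Delta-\tfrac{\gamma}{2}\theta^2,
\]
where $\Delta:=u^TSu-\tr S$. With $b_i:=\lambda_i(1-\alpha_i^2)$,
\[
\Delta=b_1+b_2+b_3-2\lambda\big(1-(u^Tv)^2\big).
\]
The subtracted term equals $2b_i$ when $v=\pm q_i$. In case (A),
$b_1+b_2=\lambda_1+\Delta^*$ and $b_3=\lambda_1$, and the subtracted term
is at most $2\lambda_1$ for every eigenvector. In case (B),
$b_2=b_3\ge b_1=\Delta^*$. In case (C), $b_1=b_2=b_3=\Delta^*$. In every
case $\Delta\ge\Delta^*$. As $1-\cos\theta\ge2\theta^2/\pi^2$ for
$|\theta|\le\pi$, \eqref{par} gives $\mu(R,0)>\delta$.
\end{proof}

To obtain a rate, we compare the potential with its squared gradient on the
flow set, as is done for a single body in \cite{BAT,Wang}. The passage from
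a rate to a constant limit appears, for a continuous synchronization law,
in \cite{BBTvec}.

\begin{cor}\label{cor:exp}
On a tree, with $k_R,k_\xi>0$ and the potential and parameters above, $x_o$
is globally asymptotically stable and every solution has finitely many
jumps. Moreover,
\[
U_R(x(t,\ell))\le e^{-c_1\kappa t}\,U_R(x(0,0)),
\]
where $\kappa=\min\{2k_R\nu,k_\xi\}$ and $c_1>0$ depends only on
$A,u,\gamma,\Xi,\delta$. Along each maximal solution, all the errors
$\tilde R_i$ converge exponentially to the same constant rotation.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and
Proposition~\ref{pro:gap}. The set
$K:=\{\mu\le\delta\}\subset SO(3)\times\mathbb{R}$ is compact, since it is
closed and $U\le\delta+\max_RU(R,\theta)$ on it. In the coordinates
$(\zeta,\xi)$ with $Z=\exp[\zeta]^\times$, the Hessian of $U$ at $(I_3,0)$
is $\operatorname{diag}(\tr(A)I_3-A,\gamma)>0$. Near that point, $U$ and
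its squared gradient are therefore both comparable to
$\|\zeta\|^2+\xi^2$. On the rest of $K$ both are continuous and positive,
by Condition~\ref{cnd}. Hence they are comparable on $K$. Summing over the
edges gives
\[
c_1U_R\le D\le c_2U_R\quad\text{on }\mathcal{F},
\]
with $c_1,c_2>0$ independent of the tree and the gains. The rate follows
from \eqref{diss}, since jumps do not increase $U_R$. Then $D$, and with it
$\sigma=-\bH g$, decays exponentially along flows. The $\tilde R_i$ do not
jump, so by \eqref{err} each converges exponentially. The limits coincide
because $\bar R_k\to I_3$ and $\mathcal{G}$ is connected.
\end{proof}

\begin{rmk}\label{rmk:ex}
Condition~\ref{cnd} alone does not imply global asymptotic stability. Let
$U_0,\Xi_0,\delta$ be an explicit design as above, with gap $\mu_0$. Choose
$a>\pi$ so large that $\mu_0(R,\pm a)>\delta$ for all $R$, and set
\[
\phi(\xi):=\frac{2a\xi}{1+\xi^2},\qquad U(R,\xi):=U_0(R,\phi(\xi)).
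\]
With the finite set $\Xi:=\phi^{-1}(\Xi_0)$, the function $U$ is a smooth
potential with gap $\mu_0(R,\phi(\xi))$. At a critical point of $U$, either
$\xi=\pm1$ or $(R,\phi(\xi))$ is critical for $U_0$. So
Condition~\ref{cnd} holds, and so does Condition~1 of \cite{BT}. Start
every edge at $(I_3,\xi_0)$, with $\xi_0>1$ so large that $U_R<\delta$. By
\eqref{energy} the solution never jumps, and no $\xi_k$ reaches $1$, where
$U\ge\mu>\delta$. Hence $\xi_k>1$ for all time, and the solution does not
converge to $x_o$.
\end{rmk}

\section{Conclusions}\label{s5}
On a tree, a change of frame shows that the hybrid observer of \cite{BT}
dissipates at least a fixed multiple of the squared gradient of its
potential. Under the gap condition, the resulting energy inequality gives
finitely many jumps, completeness, stability and the convergence of bounded
solutions, and hence global asymptotic stability for proper potentials. For
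the explicit design the convergence is exponential. The argument does not
extend to graphs with cycles, where nonzero edge gradients can cancel at
every vertex and Lemma~\ref{lem:H} fails.

\begin{thebibliography}{99}
\bibitem{BT} M.~Boughellaba and A.~Tayebi, ``Distributed attitude
estimation for multi-agent systems on $SO(3)$,'' arXiv:2304.01928. Journal
version: \emph{IEEE Trans. Autom. Control}, pp.~657--664, 2025. Statement
numbers refer to the arXiv version.

\bibitem{BTacc} M.~Boughellaba and A.~Tayebi, ``Distributed hybrid attitude
estimation for multi-agent systems on $SO(3)$,'' in \emph{Proc. American
Control Conference}, 2023.

\bibitem{Bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction
to continuous global stabilization of rotational motion and the unwinding
phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, pp.~63--70, 2000.

\bibitem{Mayhew} C.~G. Mayhew and A.~R. Teel, ``Synergistic potential
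functions for hybrid control of rigid-body attitude,'' in \emph{Proc.
American Control Conference}, 2011.

\bibitem{Berkane} S.~Berkane and A.~Tayebi, ``Construction of synergistic
potential functions on $SO(3)$ with application to velocity-free hybrid
attitude stabilization,'' arXiv:1502.07386.

\bibitem{Wang} M.~Wang and A.~Tayebi, ``Hybrid feedback for global tracking
on matrix Lie groups $SO(3)$ and $SE(3)$,'' \emph{IEEE Trans. Autom.
Control}, 2022; arXiv:2012.12470.

\bibitem{GSTmag} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, ``Hybrid
dynamical systems,'' \emph{IEEE Control Systems Magazine}, vol.~29, no.~2,
pp.~28--93, 2009.

\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid
Dynamical Systems: Modeling, Stability, and Robustness}. Princeton
University Press, 2012.

\bibitem{BBT} M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Global attitude
synchronization for heterogeneous multi-agent systems on $SO(3)$,''
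arXiv:2501.11188.

\bibitem{Lin} F.~Lin, M.~Wang, H.~Su, and A.~Tayebi, ``Distributed hybrid
feedback for global pose synchronization of multiple rigid body systems on
$SE(3)$,'' arXiv:2603.22773.

\bibitem{Nash} A.~Tayebi, Y.~Li, M.~Wang, and J.~Feng, ``Distributed hybrid
feedback for global Nash equilibrium seeking in attitude games on
$SO(3)$,'' arXiv:2612.15444.

\bibitem{Bai} H.~Bai, M.~Arcak, and J.~T. Wen, ``Rigid body attitude
coordination without inertial frame information,'' \emph{Automatica},
vol.~44, pp.~3170--3175, 2008.

\bibitem{Chung} F.~Chung, W.~Zhao, and M.~Kempton, ``Ranking and
sparsifying a connection graph,'' \emph{Internet Mathematics}, vol.~10,
2014.

\bibitem{BBTvec} M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Attitude
synchronization on $SO(3)$ for heterogeneous multi-agent systems using
vector measurements,'' arXiv:2503.22870.

\bibitem{Perko} L.~Perko, \emph{Differential Equations and Dynamical
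Systems}, 3rd~ed. Springer, 2001.

\bibitem{BAT} S.~Berkane, A.~Abdessameud, and A.~Tayebi, ``A central
synergistic hybrid approach for global exponential stabilization on
$SO(3)$,'' arXiv:1510.03878.
\end{thebibliography}
\end{document}
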